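# On the Extinction of Adjoint States in Parabolic Control Problems with an Unbounded Boundary Coefficient

Claude

*Autonomous unpublished manuscript*

We consider the heat equation in the unit ball of $\mathbb R^n$ with the boundary condition $\partial v/\partial n=\beta(t,x)v$. Let $p>n-1$, as the variation of constants formula requires. We show that backward uniqueness holds for all $\beta\in L_\infty(0,T;L_p(\Gamma))$ if and only if $p\ge\frac32(n-2)$. For $n\ge3$ and $0\le\alpha<1$, it holds for all $\beta=O(|x_n|^{-\alpha})$ if and only if $\alpha\le\frac23$. The counterexamples are real-valued. They give control problems whose non-zero adjoint state vanishes on a whole time interval.

## 1. Introduction

This paper asks whether the adjoint state of a parabolic control problem can die out in finite time. TRÖLTZSCH [17] used the variation of constants formula to treat distributed and boundary controls together. With a terminal cost only, his problem is to minimize $\Phi(w(T))$ subject to

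$$w_t=\Delta w+h(t,x,w,u_1)\ \text{ in }\Omega,\qquad \partial w/\partial n=g(t,x,w,u_2)\ \text{ on }\Gamma,\qquad w(0)=w_0 \tag{1.1}$$

and to pointwise bounds on $u_1,u_2$. The optimal controls minimize $h_uyu_1$ and $g_uyu_2$ pointwise, where $y$ is the adjoint state. At times when $y(t)=0$, this minimum principle says nothing about either control.

The function $v(t)=y(T-t)$ starts from $\nabla\Phi$ and solves

$$v_t=\Delta v+av\ \text{ in }\Omega,\qquad \partial v/\partial n=\beta v\ \text{ on }\Gamma, \tag{1.2}$$

where $a$ and $\beta$ are $h_w$ and $g_w$ in reversed time. We say that *backward uniqueness* holds if $v(T)=0$ implies $v\equiv0$.

In [17] the states lie in $W_p^\sigma(\Omega)$ with $n/p<\sigma<1+1/p$, so that $p>n-1$. The coefficient $\beta$ is assumed bounded there. However, the existence proof [17, Lemma 1] uses only that $\beta(t)$ maps continuous functions boundedly into $L_p(\Gamma)$. This leads to the first of two classes of real coefficients:

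**(A)** $\beta\in L_\infty(0,T;L_p(\Gamma))$, where $n\ge2$ and $p>n-1$.

**(B)** $\Omega$ is the unit ball, $n\ge3$, and $|\beta(t,x)|\le C|x_n|^{-\alpha}$, where $0\le\alpha<1$.

Both classes are subcritical for parabolic scaling. Does the condition that makes the adjoint state exist also keep it from vanishing? In the ball it does not always do so. *Backward uniqueness holds throughout class* (A) *exactly for* $p\ge\frac32(n-2)$, *and throughout class* (B) *exactly for* $\alpha\le\frac23$ (Theorems 1 and 2). Thus it can fail in (A) for $n\ge5$ and in (B) for $n\ge3$. In a rectangular box it holds for every $p>n-1$. We do not determine the exponent for a general smooth domain.

The classical theorems do not decide the question. LIONS and MALGRANGE [11] require a form that is differentiable in time. The perturbations admitted by AGMON and NIRENBERG [1] and by BARDOS and TARTAR [3] take values in $L_2(\Omega)$, which excludes a boundary term. For potentials in $L_\infty(0,T;L_p(\mathbb R^n))$, KUKAVICA [8] proved backward uniqueness in the whole subcritical range $p>n/2$. Our result shows that the boundary analogue of his theorem is false. The counterexamples of MILLER [13] and of DEL SANTO and PRIZZI [6] have a rough principal part. With the Laplacian and a bounded drift, KRYMSKII, LOGUNOV and PAGANO [7] obtained doubly exponential decay, but no extinction; see also KUKAVICA and XU [9].

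The new exponents come from whispering gallery modes, whose large boundary values are well known (TATARU [16]; BARNETT, HASSELL and TACY [4]). Such a mode of frequency $\ell$ can lie within $\ell^{-2/3}$ of the sphere and within $\ell^{-1/2}$ of a great circle. A coefficient of size $\ell^{1/3}$ on this tube shifts its decay rate by about $\ell$, which is the distance to the next mode. The $L_p$-norm of that coefficient is about $\ell^{1/3-(n-2)/(2p)}$.

The idea of passing through infinitely many modes in finite time is due to PLIŚ [14] and MILLER [13]. Here it has to be carried out with the boundary flux alone, and the flux must vanish wherever the real solution does.

Throughout, $a$ is bounded and measurable and $\tau$ is the trace operator. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L_2(\Omega)$, with an index $\Gamma$ for $L_2(\Gamma)$. The letters $c,C$ denote positive generic constants. Solutions of (1.2) are weak solutions in $C[0,T;L_2(\Omega)]\cap L_2(0,T;W_2^1(\Omega))$. In both classes the Sobolev or the fractional Hardy inequality gives $\int_\Gamma|\beta||u|^2\le\varepsilon\|\nabla u\|^2+C_\varepsilon\|u\|^2$, so the initial value problem is well posed.

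## 2. The variation of constants formula in the ball

Let $\Omega$ be the unit ball and $S(t)$ the Neumann heat semigroup. The solution of $v_t=\Delta v$, $\partial v/\partial n=g$ is

$$v(t)=S(t)v(0)+\int_0^tK(t-t')g(t')\,dt',\qquad K(t)g=\sum e^{-\lambda t}(g,\tau e_\lambda)_\Gamma\,e_\lambda, \tag{2.1}$$

where the sum runs over an orthonormal basis of Neumann eigenfunctions. Up to a factor $e^{bt}$, $K(t)$ is the operator $AS(t)N$ of [17]. By AMANN [2] (see [17, (2.9)]), its norm from $L_p(\Gamma)$ to $W_p^s(\Omega)$ is at most $Ct^{-1+(\varepsilon-s)/2}$ for $0<s<\varepsilon<1+1/p$ and $t\le1$.

Hence a bounded flux and $v(0)=0$ give $v\in C[0,T;W_p^\sigma(\Omega)]$ for all $1<p<\infty$ and $\sigma<1+1/p$. Taking $s=1/3$, $\varepsilon=1$, $p>3n$, and adding the usual heat kernel bound, we have

$$\|K(t)g\|_\infty\le Ct^{-2/3}\|g\|_\infty,\qquad\|S(t)u\|_\infty\le Ct^{-n/4}\|u\|\qquad(0<t\le1). \tag{2.2}$$

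The eigenfunctions are $\psi_{L,j}(|x|)Y(x/|x|)$, $j\ge1$, where $Y$ is a spherical harmonic of degree $L$ and $\int_0^1\psi_{L,j}^2\rho^{n-1}d\rho=1$. We denote the eigenvalues by $\lambda_{L,j}=\kappa_{L,j}^2$ and put

$$\omega_L=L(L+n-2),\qquad\mu_{L,j}=\lambda_{L,j}-\omega_L,\qquad c_{L,j}=\psi_{L,j}(1)^2 .$$

The index $j=1$ is omitted.

**Lemma 1:** *We have $\kappa_{L,j+1}-\kappa_{L,j}\ge1$, $\lambda_{L,j}\le C(L+j)^2$ and $c_{0,j}\le n$. Moreover, for $L\ge\ell\ge1$:*

(i) *$c_{L,j}=2\lambda_{L,j}/\mu_{L,j}\ge2$;*

(ii) *$\mu_{L,j}\ge c(jL^2)^{2/3}$, $\ \mu_L\le CL^{4/3}$, and $\mu_{L,j}\ge\mu_{\ell,j}$;*

(iii) *$\omega_L-\omega_\ell\le\lambda_L-\lambda_\ell\le(1+C\ell^{-2/3})(\omega_L-\omega_\ell)$ and $1\le c_L/c_\ell\le\omega_L/\omega_\ell$;*

(iv) *$\sum_{j\ge2}c_{L,j}/(\lambda_{L,j}-\lambda_L)\le CL^{-2/3}$.*

Proof: The function $\rho^n\psi'^2+(n-2)\rho^{n-1}\psi\psi'+(\lambda\rho^n-\omega_L\rho^{n-2})\psi^2$ vanishes at $0$ and has the derivative $2\lambda\rho^{n-1}\psi^2$. This gives (i), and also $c_{0,j}=2$ for $j\ge2$. Clearly $c_{0,1}=n$.

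The $\mu_{L,j}$ are the min-max values of the form $\int_0^1\big(\psi'^2+\omega_L(\rho^{-2}-1)\psi^2\big)\rho^{n-1}d\rho$. So they increase with $L$, and $\mu_L\le(\omega_L/\omega_\ell)\mu_\ell$. Test functions supported in $[1/2,1]$ give $\lambda_{L,j}\le C(L+j)^2$. The test function $(1-2L^{2/3}(1-\rho))_+$ gives $\mu_L\le CL^{4/3}$. Now (iii) follows. Furthermore,

$$2\omega_L/\mu_L\le c_L=\int_0^1(\rho^n\psi_L^2)'\,d\rho\le n+2\mu_L^{1/2},$$

so $\mu_L\ge cL^{4/3}$.

Fix $L$ and drop this index. The $\kappa_j$ are the critical points of the regular solution of $(r^{n-1}f')'=-r^{n-1}qf$, where $q=1-\omega/r^2$. On $I=[\kappa_j,\kappa_{j+1}]$ we have $0<q\le\mu_{j+1}/\lambda_{j+1}$ and $\int_Ir^{n-1}qf=0$. Thus $f$ has a zero in $I$, and

$$\max_I|f|\le|I|\max_I|f'|\le|I|^2\frac{\mu_{j+1}}{\lambda_{j+1}}\max_I|f| .$$

Therefore $|I|\ge\kappa_{j+1}\mu_{j+1}^{-1/2}\ge1$ and

$$\mu_{j+1}^{3/2}-\mu_j^{3/2}\ge\mu_{j+1}^{1/2}\kappa_{j+1}|I|\ge\omega .$$

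This completes (ii). It also shows that $\mu_j-\mu_1\ge c\mu_j$ for $j\ge2$. The sum in (iv) is therefore at most $C\sum_{j\ge2}(L^2\mu_j^{-2}+\mu_j^{-1})$. We estimate it by (ii) for $j\le L$ and by $\mu_j\ge(j-1)^2$ for $j>L$. ∎

For $n\ge3$ we write $x=(z,x')$ with $z=x_1+ix_2=|z|e^{i\theta}$ and $x'\in\mathbb R^{n-2}$. The surface element of $\Gamma$ is $d\theta\,dx'$. A function has *angular frequency* $m$ if it depends on $\theta$ through the factor $e^{im\theta}$. Such a function involves only degrees $L\ge|m|$, and hence only eigenvalues $\ge\lambda_{|m|}$.

The operators $S$ and $K$ preserve angular frequencies. Let $\Pi$ be the projection onto any set of frequencies with $|m|\ge m_0$. From (2.2) and $K(t)\Pi=S(r)S(t-2r)\Pi K(r)$ we obtain

$$\|K(t)\Pi g\|_\infty\le Cr^{-n}e^{-\lambda_{m_0}(t-2r)}\|g\|_\infty\qquad(0<2r\le t\le1). \tag{2.3}$$

## 3. Backward uniqueness

We begin with a criterion that is valid in any bounded Lipschitz domain. Its proof uses a Carleman weight depending only on time, as in [11].

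**Lemma 2:** *Suppose there are $C$ and $\varepsilon\in(0,1]$ such that, for almost all $t$,*

$$\int_\Gamma|\beta(t)||u|^2\le Ckw^{1-\varepsilon}\|u\|^2 \tag{3.1}$$

*whenever $1\le w\le k$ and $u$ is a sum of Neumann eigenfunctions with $\kappa=\sqrt\lambda\in[k-w,k]$. Then backward uniqueness holds for* (1.2).

Proof: Let $k_0\ge\gamma\ge1$, $k(t)=k_0e^{\gamma^2t}$ and $\phi'=k^2$. Let $B(t)$ be the operator that multiplies each eigenfunction by $b=(|\kappa-k|+\gamma)(\kappa+k)$.

Decompose $u=\sum_{i\ge0} u_i$ according to $2^i\gamma\le|\kappa-k|+\gamma<2^{i+1}\gamma$. On the $i$-th part $b\ge c2^i\gamma(k+2^i\gamma)$, so (3.1) gives $\int_\Gamma|\beta||u_i|^2\le C(2^i\gamma)^{-\varepsilon}\|B^{1/2}u_i\|^2$. We sum the square roots and use $b\ge\gamma^2$ to find

$$|(au,\tilde u)|+|(\beta\tau u,\tau\tilde u)_\Gamma|\le C\gamma^{-\varepsilon}\|B^{1/2}u\|\,\|B^{1/2}\tilde u\| . \tag{3.2}$$

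Next let a real scalar function satisfy $\zeta'+(\kappa^2-k^2)\zeta=f$ and $\zeta(0)=\zeta(T)=0$. Put $\xi=(\kappa-k)/\gamma$, so that $\xi'=-\gamma k$. Multiplication by $\zeta\tanh\xi$ yields

$$\int_0^T\Big(\frac{\gamma k}{2\cosh^2\xi}+\gamma(\kappa+k)\,\xi\tanh\xi\Big)\zeta^2\,dt\le\int_0^T|f\zeta|\,dt .$$

The bracket is at least $cb$; for $|\xi|\le1$ note that $\kappa+k\le3k$. Hence $\int b\zeta^2\le C\int f^2/b$ with an absolute constant.

Now let $v(T)=0$ and $0<t_1<t_2<T$. Take a smooth $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[t_1,T]$. We apply the scalar estimate to each eigencomponent of $e^\phi\chi v$ and sum. For a fixed large $\gamma$, (3.2) absorbs the terms containing $a$ and $\beta$. What remains implies

$$e^{2\phi(t_2)}\int_{t_2}^T\|v\|^2dt\le Ce^{2\phi(t_1)}\int_0^{t_1}\|v\|^2dt,$$

with $C$ independent of $k_0$. Letting $k_0\to\infty$ gives $v=0$ on $[t_2,T]$, and $t_2$ was arbitrary. ∎

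**Remark:** The trace inequality gives $\|\tau u\|_\Gamma^2\le Ck\|u\|^2$ for the functions in (3.1). So Lemma 2 applies to every bounded $\beta$, which is the case treated in [17].

If $\Omega$ is a rectangular box, reflect $u$ to a torus. The restriction theorem of BURQ, GÉRARD and TZVETKOV [5, Theorem 3], in its form for spectral clusters of unit width, gives $\|\tau u\|_{L_r}^2\le Ck\|u\|^2$ for $w=1$ and $r=2(n-1)/(n-2)$. For general $w$ the bound is then $Ckw\|u\|^2$. By Hölder's inequality, all of class (A) satisfies (3.1) in a box, with $\varepsilon=1-(n-1)/p$.

From now on $\Omega$ is the unit ball.

**Lemma 3:** *Let $\beta$ belong to class* (A) *with $p\ge\frac32(n-2)$, or to class* (B) *with $\alpha\le\frac23$. Then there is $\vartheta\in[0,\frac23)$ such that*

$$\int_\Gamma|\beta(t)||f|^2\le Ck^{1/3}N^\vartheta\|f\|_\Gamma^2$$

*whenever $k\ge1$ and $f$ is a sum of spherical harmonics of at most $N$ different degrees $\le k$.*

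Proof: We may assume $N\le2k$.

Class (A). SOGGE [15] proved $\|Y\|_{L_r}^2\le Ck^{(n-2)/n}\|Y\|_\Gamma^2$ for $r=2n/(n-2)$ and a harmonic $Y$ of a single degree $\le k$. For $n=2$ this is trivial. For $f$ the same bound holds with an extra factor $N$. Hölder's inequality gives

$$\int_\Gamma|\beta||f|^2\le Ck^{(n-2)/(2p)}N^{n/(2p)}\|f\|_\Gamma^2 .$$

Since $(n-2)/(2p)\le1/3$ and $N\le2k$, we can take $\vartheta=\max\{0,(n-1)/p-1/3\}$.

Class (B). Put $x_n=\sin s$ and $\sigma=(n-2)/2$. The harmonics of degree $L$ have an orthonormal basis of the form $(\cos s)^{-\sigma}u(s)Z$. Here $Z$ is a normalized harmonic of degree $m\le L$ on $S^{n-2}$, $\int u^2ds=1$, and

$$u''+qu=0,\qquad q=E-(m+\sigma)(m+\sigma-1)\tan^2s,\qquad E=(L-m)(L+m+2\sigma)+m+\sigma .$$

The number $E$ is comparable to $(L+1)(L-m+1)$. Let $s_0=c\,((L-m+1)/(L+1))^{1/2}$ with $c$ small. For $|s|\le s_0$ we have $E/2\le q\le2E$, and $q$ is monotone in $|s|$.

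The logarithmic derivative of $u^2+u'^2/q$ is bounded by $|q'|/q$, so this quantity varies by a bounded factor on $|s|\le s_0$. Since $Es_0^2\ge c$, testing the equation with $u$ times a squared cut-off gives $\int_{|s|<s_0/2}u'^2\le CE$. Consequently $u^2\le C/s_0$ for $|s|\le s_0$, and $\int_{|s|<\rho}u^2\le C\rho/s_0$ for every $\rho>0$.

Orthogonality in $Z$ and the Cauchy inequality in $L$ now give

$$\int_{\Gamma\cap\{|s|<\rho\}}|f|^2\le C\rho\,k^{1/2}\sum_{i=1}^Ni^{-1/2}\,\|f\|_\Gamma^2\le C\rho\,(kN)^{1/2}\|f\|_\Gamma^2 .$$

We sum $\rho^{-2/3}\min\{1,\rho(kN)^{1/2}\}$ over dyadic $\rho$ and obtain the assertion with $\vartheta=1/3$. ∎

**Theorem 1:** *Let $\Omega$ be the unit ball. Let $\beta$ belong to class* (A) *with $p\ge\frac32(n-2)$, or to class* (B) *with $\alpha\le\frac23$. Then backward uniqueness holds for* (1.2).

Proof: We verify (3.1) with $2\varepsilon=\frac23-\vartheta$. We may assume $w\le k/2$. Otherwise we cover $[0,k]$ by dyadic intervals and by $[0,2]$, which carries only finitely many eigenfunctions.

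Only degrees $L\le k$ occur in $u$, each with at most $w+1$ values of $j$. The part $u_L$ of degree $L$ satisfies $\|\tau u_L\|_\Gamma^2\le\big(\sum_jc_{L,j}\big)\|u_L\|^2$, where the sum runs over these values.

For $L\le k/4$ we have $c_{L,j}\le C$. By Lemma 3, this part of $u$ satisfies (3.1) with the factor $Ck^{1/3+\vartheta}w\le Ckw^{1-2\varepsilon}$.

For $L>k/4$, Lemma 1 gives $c_{L,j}\le C(k/j)^{2/3}$ and $\lambda_{L+1,j}-\lambda_{L,j}\ge k/2$. Hence each $j$ occurs with at most $5w$ degrees. For powers of two $J$ and $H$, let $u_{J,H}$ collect the terms with $J\le j<2J$ whose degree occurs with at least $H$ and fewer than $2H$ such indices $j$. Then $H\le\min\{J,2w\}$, and $u_{J,H}$ contains at most $5wJ/H$ degrees. By Lemma 3,

$$\int_\Gamma|\beta||u_{J,H}|^2\le Ck^{1/3}\Big(\frac{wJ}H\Big)^\vartheta H\Big(\frac kJ\Big)^{2/3}\|u\|^2=Ckw^\vartheta J^{-2\varepsilon}H^{1-\vartheta}\|u\|^2 .$$

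The sum of the square roots over $H$ is dominated by its last term, where $H^{1-\vartheta}\le J^\varepsilon(2w)^{1-\vartheta-\varepsilon}$. This leaves $C(kw^{1-\varepsilon}J^{-\varepsilon})^{1/2}\|u\|$, which is summable over $J$. ∎

## 4. Auxiliary boundary inputs

Let $n\ge3$. The counterexample needs three tools. The first removes one angular frequency exactly, by a flux on the thin set $\Gamma_m=\{x\in\Gamma:|x'|\le1/m\}$. It follows the iteration of LEBEAU and ROBBIANO [10].

**Lemma 4:** *Let $m$ be large and let $u_0\in L_2(\Omega)$ have angular frequency $m$. There is a flux $q$ of frequency $m$, supported in $\Gamma_m$, which steers $u_0$ to zero within the time $Cm^{-1}\log^2m$ and satisfies $\|q(t)\|_\infty\le m^Ce^{-\lambda_mt}\|u_0\|$.*

Proof: For $h=1,2,4,\dots$ put $R=m+h$ and $\delta=R^{-2}$. Let $V_h$ be spanned by the eigenfunctions of frequency $m$ with $L<m+h$ and $j\le h$. By Lemma 1 their eigenvalues are at most $CR^2$, and all other eigenvalues of frequency $m$ are at least $\lambda_m+hR$. We claim that

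$$\|u\|\le R^{Ch}\int_0^\delta\!\!\int_{\Gamma_m}|\tau S(t)u|\qquad(u\in V_h). \tag{4.1}$$

Indeed, $\tau S(t)u=z^mP_t(x')$ with a polynomial $P_t$ of degree less than $h$, and $|z|^m\ge1/2$ on $\Gamma_m$. Expanding $P_t$ in Legendre polynomials on a cube inscribed in $\{|x'|\le1/m\}$, we get

$$\|\tau S(t)u\|_\Gamma\le R^{Ch}\int_{\Gamma_m}|\tau S(t)u| .$$

The coefficient of a normalized harmonic of degree $L$ in $\tau S(t)u$ is $f(t)=\sum_{j\le h}u_j\psi_{L,j}(1)e^{-\lambda_{L,j}t}$, where the $u_j$ are eigencoefficients of $u$. Let $\Theta$ be the time shift by $\delta/h$. The operator $\prod_{i\ne j}(\Theta-e^{-\lambda_{L,i}\delta/h})$ isolates the $j$-th term. The numbers $e^{-\lambda_{L,i}\delta/h}$ are at least $c\delta/h$ apart, and $|\psi_{L,j}(1)|\ge1$. Integration over $(0,\delta/h)$ therefore gives $|u_j|(c\delta/h)^h\le2^h\int_0^\delta|f|$. Since $\dim V_h\le R^C$, (4.1) follows.

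By (4.1) and the Hahn–Banach theorem, any state $u$ of frequency $m$ can be made orthogonal to $V_h$ in the time $\delta$ by a flux on $\Gamma_m$. After projection, this flux has frequency $m$. Its supremum and the norm of the new state are at most $R^{C_1h}e^{-\lambda_m\delta}\|u\|$ for some $C_1$. We then let the state decay freely for the time $6C_1R^{-1}\log R$ and pass from $h$ to $2h$.

Let $N_h$ be the value of $e^{\lambda_mt}\|u(t)\|$ at the start of stage $h$. Then $N_{2h}\le R^{-5C_1h}N_h$. During stage $2h$ we have

$$e^{\lambda_mt}\|q(t)\|_\infty\le(m+2h)^{2C_1h}N_{2h}\le N_h\le\|u_0\| .$$

During the first stage the bound is $(m+1)^{C_1}\|u_0\|$. The durations add up to at most $Cm^{-1}\log^2m$, and the state tends to zero. ∎

The second tool makes a flux vanish on a thin set without changing its low frequencies. It is a simple case of the principle behind the theorem of LOGVINENKO and SEREDA [12].

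**Lemma 5:** *There is $\eta_0>0$ with the following property. Let $N\in\mathbb N$, and let a measurable set $Z\subset\mathbb R/2\pi\mathbb Z$ meet each arc of length $1/N$ in measure at most $\eta_0/N$. Then for each real $f\in L_\infty$ there is a real $\tilde f$ which vanishes on $Z$, satisfies $\|\tilde f\|_\infty\le2\|f\|_\infty$, and has the same Fourier coefficients as $f$ for $|m|\le N$.*

Proof: The de la Vallée-Poussin kernel $V$ reproduces the frequencies $|m|\le N$ and satisfies $|V(\theta)|\le CN(1+N|\theta|)^{-2}$ on $[-\pi,\pi]$. For small $\eta_0$, the map $\zeta\mapsto V*(1_Z\zeta)$ therefore has norm at most $1/2$ in $L_\infty$. Solve $\zeta=f+V*(1_Z\zeta)$ by the Neumann series and put $\tilde f=\zeta-1_Z\zeta$. ∎

The series also shows that $\tilde f$ depends measurably on any parameters on which $f$ and $Z$ do.

The third tool describes how one mode takes over from another. Their sum can cancel where their amplitudes are equal, so the sources must avoid that set. Let

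$$G_M(X)=\int_0^\infty e^{-Mt}(4\pi t)^{-(n-2)/2}e^{-|X|^2/4t}\,dt$$

be the fundamental solution of $M-\Delta$ in $\mathbb R^{n-2}$. Put $M(s)=2$ on $[0,5]$, $M(s)=7-s$ on $[5,6]$, and $M(s)=1$ on $[6,12]$.

**Lemma 6:** *There are a continuous, piecewise linear map $F:[0,12]\to C_0^\infty(\mathbb R^{n-2};\mathbb C)$, vanishing at $s=0$ and for $s\ge10$, and a compact set $\mathcal K\subset[0,6]\times\mathbb R^{n-2}$ with the following properties, where $U(s)=G_{M(s)}*F(s)$.*

(i) *For $0\le s\le6$, both $F(s,X)$ and $F(s+6,X)$ vanish outside $\mathcal K$. The set $\mathcal K$ contains $[4,5]\times\{0\}$ and has a point for every $s\in[0,6]$.*

(ii) *$|U(s,X)|\ne|U(s+6,X)|$ on $\mathcal K$.*

Proof: The kernels $G_M$ are positive and strictly decreasing in $|X|$. We have $G_1\le C_*G_2$ for $|X|\le1$ with some $C_*$, and $G_1/G_2\to\infty$ at infinity. Choose $R\ge3$ such that $G_1\ge8C_*G_2$ for $|X|\ge R-2$.

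We use smooth, radial, non-negative bumps of integral one. Let $\varphi_1$ be such a bump in $P_1=\{|X|\le\eta\}$, where $\eta\le1/2$. Let $\varphi_\pm$ be the translates of a bump of radius $1$ to $(\pm R,0,\dots,0)$, and let $P_2$ be the union of these two closed unit balls. Put $\varphi_2=\varphi_++\varphi_-$ and $\varphi_3=\varphi_+-\varphi_-$. By reflection, $G_1*\varphi_3$ has the sign of $X_1$.

Choose $\varepsilon>0$ small, independently of $\eta$, and put $\varepsilon'=\varepsilon/(2C_*)$. Then on $P_2$

$$|G_1*\varphi_3|\ge4\varepsilon\max_{i=1,2}G_2*\varphi_i,\qquad\varepsilon'G_1*\varphi_1\ge4\varepsilon\,G_2*\varphi_1 . \tag{4.2}$$

Now choose $\eta$ small. Since $G_1*\varphi_3$ vanishes at $0$, we have on $P_1$

$$|G_1*\varphi_3|\le\frac\varepsilon2\min_{i=1,2}G_2*\varphi_i,\qquad\varepsilon'G_1*\varphi_1\le\frac\varepsilon2\,G_2*\varphi_1 . \tag{4.3}$$

Define $F$ by linear interpolation between the following values.

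| $s$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $F(s)$ | $0$ | $\varepsilon\varphi_2$ | $\varepsilon\varphi_1$ | $\varepsilon\varphi_1$ | $\varepsilon\varphi_1$ | $\varepsilon\varphi_2$ | $i\varphi_3$ |
| $F(s+6)$ | $i\varphi_3$ | $i\varphi_3$ | $i\varphi_3$ | $\varepsilon'\varphi_1$ | $0$ | $0$ | $0$ |

Let $\mathcal K$ be the union of $[0,3]\times P_2$, $[1,5]\times P_1$ and $[4,6]\times P_2$. Then (i) holds, and we check (ii) on each of the three sets.

On the first set, (4.2) gives $U(s+6)\ne0$ and $|U(s+6)|\ge2|U(s)|$. For $2\le s\le3$ we use here that one of the two interpolated functions is real and the other imaginary. On the second set, (4.3) gives $U(s)>0$ and $U(s)\ge2|U(s+6)|$. On the third set $U(s+6)=0$, while $\operatorname{Re}U(s)>0$ for $s<6$ and $U(6)\ne0$. ∎

## 5. Extinction in finite time

Choose a large integer $\ell_{-2}$ and define

$$\ell_{\nu+1}=\ell_\nu+\lceil\log^5\ell_\nu\rceil,\qquad D_\nu=\lambda_{\ell_{\nu+1}}-\lambda_{\ell_\nu},\qquad t_0=0,\qquad t_{\nu+1}=t_\nu+\ell_\nu^{-1}\log^3\ell_\nu .$$

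Below, $o(1)$ refers to $\ell_{-2}\to\infty$ and is uniform in $\nu$. Constants depend neither on $\nu$ nor on $\ell_{-2}$. By Lemma 1, $D_\nu=(2+o(1))\ell_\nu\log^5\ell_\nu$. Comparison with $\int d\ell/(\ell\log^2\ell)$ shows that $t_\infty=\lim t_\nu\le C/\log\ell_0$.

We call $[t_\nu,t_{\nu+1}]$ *step* $\nu$. Let $s(t)$ be linear on each step, with $s(t_\nu)=6\nu$. In step $\nu$ we prescribe the decay rate $\Lambda(t)=\lambda_{\ell_{\nu-2}}$ for $s(t)-6\nu\le5$, and then let $\Lambda$ increase linearly to $\lambda_{\ell_{\nu-1}}$. Thus $\Lambda$ is continuous and non-decreasing, and

$$\lambda_{\ell_\nu}-\Lambda(t)=D_\nu\big(M(s(t)-6\nu)+o(1)\big)\qquad\text{for }0\le s(t)-6\nu\le11 . \tag{5.1}$$

Put $W(t)=\exp(-\int_0^t\Lambda)$ and extend $F$ by zero. For $\nu\ge0$ we introduce the flux

$$g_\nu(t,x)=W(t)\,\frac{D_\nu}{c_{\ell_\nu}}\,z^{\ell_\nu}F\big(s(t)-6\nu,\sqrt{D_\nu}\,x'\big).$$

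By Lemma 1, $\|g_\nu(t)\|_\infty\le C\ell_\nu^{1/3}\log^5\ell_\nu\cdot W(t)$.

**Lemma 7:** *The response $v_\nu(t)=\int_0^tK(t-t')g_\nu(t')\,dt'$ satisfies*

$$\tau v_\nu(t)=W(t)e^{i\ell_\nu\theta}\Big(U\big(s(t)-6\nu,\sqrt{D_\nu}\,x'\big)+o(1)\Big),$$

*uniformly for $0\le s(t)-6\nu\le11$ and for $\sqrt{D_\nu}\,x'$ in any fixed bounded set.*

Proof: Drop the index $\nu$ from $\ell$ and $D$. Put $X=\sqrt D\,x'$ and $\mathcal E=X\cdot\nabla_X$. A direct calculation gives

$$D^{-1}(-\Delta_\Gamma-\omega_\ell)\big(z^\ell P(X)\big)=z^\ell\mathcal LP,\qquad\mathcal L=-\Delta_X+D^{-1}\big(\mathcal E^2+(2\ell+n-2)\mathcal E\big).$$

Thus $\mathcal L$ is non-negative and self-adjoint for the norm

$$|P|_*^2=\int_{|X|^2<D}(1-|X|^2/D)^\ell|P|^2\,dX .$$

Its eigenvalues are $\xi_L=(\omega_L-\omega_\ell)/D$, $L\ge\ell$. Since $\ell/D=o(1)$, on bounded sets $|z|^\ell\to1$ and the coefficients of $\mathcal L$ converge smoothly to those of $-\Delta_X$.

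The function $F$ is a finite sum of terms $f(s)\varphi(X)$ with $f$ Lipschitz and $f(0)=0$. It suffices to treat one of them. By (2.1) the corresponding trace is $Wz^\ell\,r(t,\mathcal L)\varphi$, where

$$r(t,\xi_L)=\frac D{c_\ell}\sum_jc_{L,j}\int_{t_\nu}^t\exp\Big(-\int_{t'}^t(\lambda_{L,j}-\Lambda)\Big)f\big(s(t')-6\nu\big)\,dt' .$$

Since $\Lambda\le\lambda_L$, Lemma 1(iv) bounds the terms $j\ge2$ by $CD\ell^{-4/3}=o(1)$.

The term $j=1$ is $(c_L/c_\ell)\zeta$, where $\zeta'=D(f-b\zeta)$, $\zeta(t_\nu)=0$ and $b=(\lambda_L-\Lambda)/D$. By (5.1) and Lemma 1(iii), $b=(1+o(1))(M+\xi_L)$. The time derivatives of $f$ and $b$ are $O(\ell/\log^3\ell)=o(D)$. The equation

$$(\zeta-f/b)'=-Db\,(\zeta-f/b)-(f/b)'$$

therefore gives $|\zeta-f/b|\le o(1)/(1+\xi_L)$. Finally, $0\le c_L/c_\ell-1\le\xi_LD/\omega_\ell$. Altogether $r(t,\xi_L)=f/(M+\xi_L)+o(1)$, uniformly in $L$.

The functions $\Psi=G_M*\varphi$, $1\le M\le2$, form a bounded set of Schwartz functions, and

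$$(M+\mathcal L)^{-1}\varphi-\Psi=-D^{-1}(M+\mathcal L)^{-1}\big(\mathcal E^2+(2\ell+n-2)\mathcal E\big)\Psi .$$

The operators $\mathcal L$ are uniformly continuous on the Schwartz space, and the weight in $|\cdot|_*$ is at most one. It follows that $|\mathcal L^N(r(t,\mathcal L)\varphi-f\Psi)|_*=o(1)$ for every fixed $N\ge0$. Interior elliptic estimates turn this into uniform convergence on bounded sets. ∎

**Theorem 2:** *Let $\Omega$ be the unit ball of $\mathbb R^n$, $n\ge3$, and let $T>0$. There are $T_0\in(0,T)$, a real measurable $\beta$ with*

$$|\beta(t,x)|\le C|x'|^{-2/3}\log^5\frac2{|x'|}, \tag{5.2}$$

*and a real solution of $v_t=\Delta v$, $\partial v/\partial n=\beta v$ such that $v(t)\ne0$ for $t<T_0$ and $v(t)=0$ for $t\ge T_0$. The flux $\beta v$ is bounded, and $v\in C[0,T;W_p^\sigma(\Omega)]$ for all $1<p<\infty$ and $\sigma<1+1/p$.*

*In particular, backward uniqueness fails in class* (A) *if $n-1<p<\frac32(n-2)$, and in class* (B) *if $\frac23<\alpha<1$.*

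Proof: We construct a real flux $g$, define $v$ by (2.1) with $v(0)=0$, and put $\beta=g/v$ at the end. In step $\nu$ we abbreviate $\ell=\ell_\nu$, $s=s(t)-6\nu$ and $X=\sqrt{D_\nu}\,x'$. The frequencies $\ell_\nu\le|m|<\ell_{\nu+1}$ form *block* $\nu$.

*a) The expected boundary values.* Choose a compact neighbourhood $\mathcal K'$ of $\mathcal K$ in $[0,6]\times\mathbb R^{n-2}$ on which $\big||U(s)|-|U(s+6)|\big|\ge c>0$. Fix an integer $Q$ with $Q^2\ge288n$. For $\nu\ge1$ and $(s,X)\in\mathcal K'$ put

$$v^0=\operatorname{Re}\big(U(s,X)e^{i\ell_\nu\theta}+U(s+6,X)e^{i\ell_{\nu-1}\theta}\big),\qquad Z=\{\theta:|v^0|<\eta_1\}.$$

We have $v^0=\operatorname{Re}(e^{i\ell\theta}B(\theta))$ with $|B|\ge c$ and $|B'|\le C\log^5\ell$. On an arc of length $1/(Q\ell)$ the function $B$ varies by $o(1)$. Hence $Z$ meets such an arc in measure at most $C\eta_1/\ell$. We fix $\eta_1>0$ so small that Lemma 5 applies with $N=Q\ell$, and choose $\ell_{-2}$ large afterwards.

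*b) The flux.* In step $0$ take $g=\operatorname{Re}g_0$. In step $\nu\ge1$ put

$$g^0=\operatorname{Re}(g_{\nu-1}+g_\nu)+q_\nu .$$

The correction $q_\nu$ vanishes before the time $t^*$ at which $s=9/2$. At $t^*$ we apply Lemma 4 to each frequency of block $\nu-1$ in $v(t^*)$, using complex conjugates for negative $m$. The sum of these fluxes is $q_\nu$. It is real, and it ends before $s=5$ because $\log^2\ell=o(\log^3\ell)$.

By Lemma 6(i) and $D_{\nu-1}/D_\nu\to1$, the flux $g^0$ vanishes unless $(s,X)\in\mathcal K'$. For each such $(t,x')$ we obtain $g$ from $g^0$ by Lemma 5 in the variable $\theta$. Elsewhere we put $g=0$. Then

$$g\ne0\quad\text{implies}\quad(s,X)\in\mathcal K'\ \text{ and }\ |v^0|\ge\eta_1 . \tag{5.3}$$

The difference $g^1=g-g^0$ contains only frequencies $|m|>Q\ell$; in step $0$ we put $g^1=0$. So it does not disturb the action of $q_\nu$. Block $\nu-1$ is absent from $v$ from the moment $s=5$ on, since it is never excited again. Frequencies $|m|<\ell_0$ are never excited at all.

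Consequently, in step $\nu$ the state $v(t)$ contains only frequencies $|m|\ge m_0$, where $m_0=\ell_{\nu-1}$ for $s\le5$ and $m_0=\ell_\nu$ for $s>5$. By (5.1),

$$\lambda_{m_0}-\Lambda(t)\ge\ell\log^5\ell . \tag{5.4}$$

*c) The size of the flux.* Call a function *negligible* if its supremum is at most $\ell^Ce^{-\log^5\ell}W(t)$. Let $\Pi$ project onto some of the frequencies $|m|\ge m_0$, and let $\|f(t')\|_\infty\le\ell W(t')$ for $t'\le t$. We have $W(t')\le e^{\Lambda(t)(t-t')}W(t)$. Hence (2.3) with $r=\ell^{-2}$ and (5.4) show that

$$\int_0^{t-1/\ell}K(t-t')\Pi f(t')\,dt'\quad\text{is negligible.} \tag{5.5}$$

We prove by induction that in step $\nu$

$$\|g(t)\|_\infty+\|g^1(t)\|_\infty\le C\ell^{1/3}\log^5\ell\cdot W(t)\le\ell W(t). \tag{5.6}$$

This is clear in step $0$, and in each later step up to $t^*$. On $[t^*-1/\ell,t^*]$ the flux has no component in block $\nu-1$, because $g_{\nu-1}=0$ for $s\ge4$. By (5.5), the part of $v(t^*)$ in this block is negligible. By Lemma 4 and (5.4), $q_\nu$ is negligible too. In particular $\|q_\nu\|_\infty\le W$, and (5.6) holds on the rest of the step with a fixed constant.

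*d) The actual boundary values.* Let $t$ lie in step $\nu\ge1$, and let $\Pi$ project onto all $|m|\ge m_0$. Then $v(t)=\int_0^tK(t-t')\Pi g(t')\,dt'$. For $s\le5$ this is the sum of $\operatorname{Re}(v_{\nu-1}+v_\nu)$ and the responses to $q_\nu$ and $\Pi g^1$. For $s>5$ the terms $v_{\nu-1}$ and $q_\nu$ are absent, and then $U(s+6)=0$ as well. In both cases Lemma 7 shows that the main terms have the trace $W(v^0+o(1))$ on $\mathcal K'$.

The response to $q_\nu$ is negligible. To see this, use (2.2) for $t-t'\le2\ell^{-2}$, and (2.3) with (5.4) for larger $t-t'$.

The response to $\Pi g^1$ from times $t'<t-1/\ell$ is negligible by (5.5). Later times belong to step $\nu-1$ or $\nu$, so there $g^1$ contains only frequencies $|m|\ge Q\ell/2$, and $\Pi g^1=g^1$. By (2.3),

$$\|K(r)g^1\|_\infty\le Cr^{-n}e^{-Q^2\ell^2r/8}\|g^1\|_\infty .$$

We take the geometric mean of this bound, with weight $1/(12n)$, and of (2.2). By the choice of $Q$,

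$$\|K(r)g^1\|_\infty\le Cr^{-3/4}e^{-3\ell^2r}\|g^1\|_\infty .$$

Since $\Lambda\le2\ell^2$, the remaining response is at most

$$C\ell^{1/3}\log^5\ell\cdot W(t)\int_0^\infty r^{-3/4}e^{-\ell^2r}\,dr\le C\ell^{-1/6}\log^5\ell\cdot W(t).$$

We conclude that

$$\tau v=W(t)\big(v^0+o(1)\big)\qquad\text{for }(s,X)\in\mathcal K' . \tag{5.7}$$

*e) Conclusion.* For $t_1\le t<t_\infty$, (5.3) and (5.7) give $|\tau v|\ge\eta_1W/2$ wherever $g\ne0$. Put $\beta=g/\tau v$ there and $\beta=0$ elsewhere. By (5.6), $|\beta|\le C\ell^{1/3}\log^5\ell$. Where $\beta\ne0$ we have $|x'|\le CD_\nu^{-1/2}\le\ell^{-1/2}$. This proves (5.2).

Since $W(t_\nu)\le e^{-\ell_\nu}$ for $\nu\ge1$, the flux is bounded. We extend it by zero beyond $t_\infty$. Then $v$ has the stated regularity by Section 2. Each angular component of $v$ vanishes from some time before $t_\infty$ on, so $v(t)=0$ for $t\ge t_\infty$. By (5.7) and Lemma 6(i), $v(t)\ne0$ on $[t_1,t_\infty)$. We move the origin of time to $t_1$ and put $T_0=t_\infty-t_1$, which is less than $T$ for large $\ell_{-2}$.

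Finally, the right-hand side of (5.2) lies in $L_p(\Gamma)$ for $p<\frac32(n-2)$, and it is at most $C|x_n|^{-\alpha}$ for $\alpha>\frac23$. ∎

## 6. Consequences for the minimum principle

We return to (1.1) with $h=aw+u_1$ and $g=\beta w+u_2$. The adjoint state is the weak solution of

$$-y_t=\Delta y+ay,\qquad\partial y/\partial n=\beta y,\qquad y(T)=\nabla\Phi\in L_2(\Omega).$$

**Theorem 3:** *Let $\Omega$ be the unit ball.*

(i) *If $\beta$ satisfies the assumptions of Theorem 1 and $\nabla\Phi\ne0$, then $y(t)\ne0$ for every $t\in[0,T]$.*

(ii) *Let $n\ge3$, $a=0$ and $0<T_1<T$. There are a coefficient $\beta$ satisfying* (5.2) *and a non-zero $\varphi\in C(\overline\Omega)$ such that, for $\Phi(w)=(\varphi,w)$, the adjoint state vanishes on $[0,T_1]$. The cost then depends neither on $w_0$ nor on the values of $u_1,u_2$ on $(0,T_1)$.*

Proof: For (i), apply Theorem 1 in reversed time on $[t,T]$.

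For (ii), take $v$ and $\beta$ from Theorem 2 with $T_0<T-T_1$, extend them by zero, and reverse time. Then $y(t)=v(T-t)$ is the adjoint state for $\varphi=v(0)$. Testing the state equation with $y$ gives

$$(\varphi,w(T))=(y(0),w_0)+\int_0^T\big\{(y,u_1)+(\tau y,u_2)_\Gamma\big\}\,dt ,$$

and the assertion follows. ∎

**Remark:** In case (ii), an optimal pair of controls stays optimal after any admissible change on $(0,T_1)$. So the bang-bang property fails for both controls, although they act on all of $\Omega$ and all of $\Gamma$.

## References

[1] AGMON, S., and L. NIRENBERG: Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. Comm. Pure Appl. Math. 20 (1967), 207–229.

[2] AMANN, H.: Parabolic evolution equations with nonlinear boundary conditions. Proc. Symp. Pure Math. 45, Part I (1986), 17–27.

[3] BARDOS, C., and L. TARTAR: Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. Arch. Rational Mech. Anal. 50 (1973), 10–25.

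[4] BARNETT, A., HASSELL, A., and M. TACY: Comparable upper and lower bounds for boundary values of Neumann eigenfunctions and tight inclusion of eigenvalues. Duke Math. J. 167 (2018), 3059–3114.

[5] BURQ, N., GÉRARD, P., and N. TZVETKOV: Restrictions of the Laplace–Beltrami eigenfunctions to submanifolds. Duke Math. J. 138 (2007), 445–486.

[6] DEL SANTO, D., and M. PRIZZI: Backward uniqueness for parabolic operators whose coefficients are non-Lipschitz continuous in time. J. Math. Pures Appl. 84 (2005), 471–491.

[7] KRYMSKII, S., LOGUNOV, A., and F. PAGANO: Eigenfunctions with double exponential rate of localization. arXiv:2501.15354 (2025).

[8] KUKAVICA, I.: Backward uniqueness for solutions of linear parabolic equations. Proc. Amer. Math. Soc. 132 (2004), 1755–1760.

[9] KUKAVICA, I., and Q. XU: Quantitative parabolic decay with bounded drift. arXiv:2610.02685 (2026).

[10] LEBEAU, G., and L. ROBBIANO: Contrôle exact de l'équation de la chaleur. Comm. Partial Differential Equations 20 (1995), 335–356.

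[11] LIONS, J.-L., and B. MALGRANGE: Sur l'unicité rétrograde dans les problèmes mixtes paraboliques. Math. Scand. 8 (1960), 277–286.

[12] LOGVINENKO, V. N., and YU. F. SEREDA: Equivalent norms in spaces of entire functions of exponential type (Russian). Teor. Funkts. Funkts. Anal. Prilozh. 20 (1974), 102–111.

[13] MILLER, K.: Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients. Arch. Rational Mech. Anal. 54 (1974), 105–117.

[14] PLIŚ, A.: On non-uniqueness in Cauchy problem for an elliptic second order differential equation. Bull. Acad. Polon. Sci. 11 (1963), 95–100.

[15] SOGGE, C. D.: Oscillatory integrals and spherical harmonics. Duke Math. J. 53 (1986), 43–65.

[16] TATARU, D.: On the regularity of boundary traces for the wave equation. Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 26 (1998), 185–206.

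[17] TRÖLTZSCH, F.: On the semigroup approach for the optimal control of semilinear parabolic equations including distributed and boundary control. Z. Anal. Anwendungen 8 (1989), 431–443.
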